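# A Total Variation Threshold for Transient Inputs in Convex Hybrid Neuron Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-inhibitory facilitation and slope detection show that firing depends on the time course of an input. We ask how much can be gained by shaping an input when its cost is its total variation. We consider planar adaptive integrate-and-fire models with a smooth, strictly convex nonlinearity and a linearly stable rest state, without separation of timescales. We prove that if the response to a current step of height $s$ settles at a linearly stable equilibrium, then no input of total variation at most $s$ drives the voltage higher than that step does. The infimal variation of a firing input equals the rheobase, the threshold for steps to evoke a spike, unless some smaller steps produce sustained subthreshold oscillations. We establish this equality for the quadratic and exponential models with decaying adaptation, for all models of the class whose rest state remains stable up to a saddle-node, and for Type III models without a periodic orbit. In these cases an inhibitory pulse lowers the threshold for sustained excitation by at most twice its depth, and the factor two is optimal over the class. In the same cases, apart from countably many amplitudes, a neuron that fires to a monotone rise also fires to every sufficiently steep ramp held at the same level.

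**Key words.** transient responses, hybrid dynamical systems, rheobase, total variation, post-inhibitory facilitation, slope detection

**AMS subject classifications.** Primary: 34C11, 34A38, 37B55. Secondary: 34C05, 92C20

## 1. Introduction

In the nineteenth century, du Bois-Reymond proposed that a nerve is excited by the variation of a current rather than by its level [6]. The neurons closest to this description are those of Hodgkin's Type III [9], which respond only transiently to sustained input. Two behaviors associated with them are *post-inhibitory facilitation* (PIF), where earlier inhibition allows a weak excitation to evoke a spike [5], and *slope detection*, where spikes occur only for a bounded range of input slopes [13].

Rubin, Signerska-Rynkowska and Touboul [16] analyzed both behaviors in a class of hybrid neuron models. Their results suggest two questions. First, their PIF theorem does not bound the size of the effect. How much excitation can a given inhibition replace? Second, their slope detection theorem concerns tent inputs, for which a steep input is also a brief one. If the input is held at its final level, can a neuron respond to a gradual rise and ignore all steep ones?

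Both are instances of a question that does not appear to have been posed for these models: *what is the least total variation of an input that evokes a spike?* One candidate is a single step. An input could also hyperpolarize the cell first, or divide its variation among many steps timed to resonate with subthreshold oscillations.

In this work we show that the single step cannot be beaten as long as its own response settles. Under assumptions (A1)–(A3) below, the steps that settle at a linearly stable equilibrium have heights in an interval $(0,I_*)$. For each $s$ in this interval, the step maximizes the voltage among all inputs of variation at most $s$. The number $I_*$ equals the rheobase unless smaller steps produce sustained subthreshold oscillations, and we prove equality for three families of models. For those families we answer both questions. Throughout, "rheobase" is the threshold for a step to evoke one spike, which may lie well below any bifurcation current.

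Section 2 sets up the model. Section 3 proves the variation bound, and section 4 compares $I_*$ with the rheobase. Section 5 treats PIF and slope detection. Section 6 discusses earlier work and the limits of the results.

## 2. Neuron Model and Assumptions

As in [16], we study
$$
\dot v=F(v)-w+I(t),\qquad \dot w=bv-cw. \tag{2.1}
$$
We write $z=(v,w)$ and $f=F'$, and we assume:

- **(A1)** $b>0$ and $c\ge0$.
- **(A2)** $F$ is $C^2$, and $f$ is strictly increasing and negative somewhere. Moreover, $F>0$ for large $v$ and $\int^\infty dv/F<\infty$. In particular, $f(+\infty)=\infty$.
- **(A3)** For $I=0$ there is a linearly stable equilibrium $(v_0,w_0)$, the rest state.

The class contains the quadratic [10], exponential [3] and quartic [19] models. Unlike [16], we require strict convexity and linear stability, but we allow stable periodic orbits.

The neuron *fires* if $v$ becomes unbounded above in finite time. Only the first spike concerns us, so the reset plays no role. If $v$ is bounded above on a finite time interval, then so is $w$. Since $F$ is bounded below, $v$ and then $w$ are also bounded below there. A solution that does not fire is therefore global.

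**Constant currents.** Put
$$
p=\dot v,\qquad \phi=f-c,\qquad g(v)=g_I(v)=bv-cF(v)-cI,\qquad \gamma=b-c^2 .
$$
For constant $I$,
$$
\dot v=p,\qquad \dot p=\phi p-g,\qquad \dot w=g+cp,\qquad g'=\gamma-c\phi. \tag{2.2}
$$
A jump of $I$ by $e$ leaves $v$ unchanged and adds $e$ to $p$. Let $v_H$ be the zero of $\phi$.

If $c>0$, then $g$ is strictly concave. It has two zeros $v^*(I)<v_r(I)$ for $I$ below a value $I_{SN}$, and the right one is a saddle. If $c=0$, then $v^*=0$, system (2.2) does not depend on $I$, and we set $v_r=I_{SN}=\infty$. This is the Type III case.

In both cases $k=g'(v^*)>0$ and $dv^*/dI=c/k$. The equilibrium $z^*(I)$ at $v^*(I)$ is linearly stable exactly when $v^*(I)<v_H$. We write this condition as $I<I_M$, where $0<I_M\le I_{SN}$. If $\gamma\le0$ or $c=0$, then $I_M=I_{SN}$. Linear stability gives the following persistence property.

**(P)** If $I<I_M$ and a solution converges to $z^*(I)$, then solutions with nearby initial state and current stay uniformly close to it for $t\ge0$ and converge to their own stable equilibrium.

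Let $G'=g$ and $H=p^2/2+G(v)$. Then
$$
\dot H=\phi p^2,\qquad \frac{d}{dt}\Big(cH+pg-\int g\phi\,dv\Big)=\gamma p^2-g^2. \tag{2.3}
$$
Thus a periodic orbit must cross $v=v_H$, and it can exist only if $\gamma>0$.

An *upstroke* or *downstroke* is a maximal time interval on which $p>0$ or $p<0$, respectively. On a stroke,
$$
\frac{dp}{dv}=\phi-\frac gp, \tag{2.4}
$$
so $p$ stays bounded while $v$ does. At each end of a stroke, therefore, either $|v|\to\infty$, or the solution tends to an equilibrium, or it reaches a point with $p=0\ne g$. Such a point is a *peak* if $v^*<v<v_r$, and a *trough* otherwise. The voltage cannot tend to $-\infty$ in forward time, because $H$ decreases in $\{v<v_H\}$ and $G(-\infty)=\infty$. The peak points form a transversal, so a periodic orbit has exactly one peak.

**Lemma 2.1.** *Let $I\ge0$ be constant. For each $\varepsilon>0$ there is $N_\varepsilon>0$, independent of $I$, such that every solution reaching $\{v\ge N_\varepsilon,\ p\ge\varepsilon v\}$ fires. The firing initial states form an open set, and it contains the rest state if $I$ is large.*

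*Proof.* For large $v$ we have $g\le bv$. Where $p\ge\varepsilon v$, (2.4) then gives $dp/dv\ge f-c-b/\varepsilon\ge f/2>\varepsilon$. Hence $p\ge\varepsilon v$ persists, $p\ge F/2-\mathrm{const}$, and (A2) gives blow-up.

A firing solution has $v>N_1$ and $p>v$ at some time, since otherwise $v$ grows at most exponentially. This is an open condition. Finally, the solution from rest starts with $p=I$ and obeys $dp/dv\ge\phi-|g_0|$ while $p\ge1$. For large $I$ it reaches $\{v\ge N_1,\ p\ge v\}$. ∎

**Sensitivity to the current.** Along a solution, let $E(t)=\exp\int_t^0\phi\,d\tau$. For a family of solutions parametrized by $I$, put $\zeta=\partial_Iz$ and $W=\zeta_1\dot w-\zeta_2\dot v$. Differentiation gives
$$
\frac{d}{dt}(Ep)=-Eg,\qquad \frac{d}{dt}(EW)=E\dot w. \tag{2.5}
$$
Suppose there is a peak of height $\mu$ at time $0$. Keep the state $z(t)$ fixed at one time $t$, of either sign, and change the current to $I+e$. The peak is nondegenerate, so it persists. By (2.5), its height becomes $\mu+S(t)e+o(e)$, where
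$$
g(\mu)S(t)=\int_t^0E\dot w\,d\tau=E(t)p(t)+c\int_t^0Ep\,d\tau. \tag{2.6}
$$

On an upstroke we also use the slope $\theta=dw/dv=c+g/p$, which satisfies
$$
\dot\theta=\kappa(\theta,v):=\theta^2-(f(v)+c)\theta+b. \tag{2.7}
$$
Since $\kappa(0,v)=b>0$, a nonnegative slope is positive for the rest of the upstroke. The slope tends to $+\infty$ at a peak.

## 3. The Total Variation Bound

An *input* is a function $I:\mathbb R\to\mathbb R$ of locally bounded variation that equals a holding current $I_h\le0$ for $t<0$. The neuron starts at $z(0)=z^*(I_h)$. We take $I_h=0$ unless stated otherwise. The total variation $\operatorname{Var}(I)$ includes any jump at $t=0$.

**Definition.** The *step response of height* $s>0$ is the solution with $I_h=0$ and $I=s$ for $t\ge0$. It *settles* if $s<I_M$ and it converges to $z^*(s)$. In that case $M(s)$ denotes the supremum of its voltage. The *rheobase* $I_{\rm rh}$ is the infimum of the heights of steps that fire.

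The rheobase is finite by Lemma 2.1.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) The heights of the steps that settle form an interval $(0,I_*)$, with $0<I_*\le I_{\rm rh}$. On this interval $M$ is continuous and nondecreasing.*

*(ii) Let $0<s<I_*$. For every input with $I_h\le0$ and $\operatorname{Var}(I)\le s$,*
$$
v(t)\le M(s)\qquad\text{for all }t\ge0 .
$$
*In particular, an input that fires accumulates variation at least $I_*$ before the spike.*

**Remark.** The step itself shows that the bound $M(s)$ is optimal. For a linear system starting at rest, the analogous bound on $|v|$ follows by superposition. In (2.1) the damping changes sign, and the equilibrium and its basin both move with the input.

The idea of the proof is to follow the height of the peak that would occur if the input stopped changing. Under constant current this height does not grow (Steps 1–3). A jump of the current changes it most when applied during the upstroke (Step 4). Among upstrokes with a given peak, that of the step response is the most sensitive (Step 5).

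Step 2 needs the following consequence of convexity.

**Lemma 3.2.** *Let $c>0$, $\gamma>0$ and $I<I_{SN}$. Put $x=v-v^*$, and let $G$ and $\Phi$ be the primitives of $g$ and $\phi$ that vanish at $v^*$. For $\sigma\ge0$, define*
$$
h=2\sigma G-x,\qquad \Psi=\sigma\Phi-\frac{\phi(v^*)}{k},\qquad U=h+\sigma p^2-p\Psi,\qquad \Theta=g\Psi-\phi h .
$$
*Then*
$$
\frac{d}{dt}(EU)=E(\Theta-p). \tag{3.1}
$$
*If $\sigma=0$, then $\Theta\ge0$ on $\mathbb R$. If $\mu\in(v^*,v_r)$ and $\sigma$ is chosen so that $h(\mu)=0$, then $\Theta\ge0$ on $(-\infty,\mu]$, strictly for $v<v^*$.*

*Proof.* Identity (3.1) follows from (2.2). Using $c\Phi=\gamma x-g$, we find $c\Theta=\gamma\Theta_1+\Theta_2$, where
$$
\Theta_1=\sigma xg-\frac gk-h,\qquad \Theta_2=g-\sigma g^2+g'h .
$$
For $\sigma=0$ these are $x-g/k$ and $g-xg'$. Both are nonnegative because $g$ is concave.

Now let $h(\mu)=0$. We have $\Theta_2(v^*)=0$ and $\Theta_2'=g''h$. For $v<v^*$ we have $h>0$, so $\Theta_2>0$ there by strict concavity.

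On $(v^*,\mu]$, the function
$$
\frac hx=2\sigma\int_0^1g(v^*+\tau x)\,d\tau-1
$$
is concave, starts from $-1$ and ends at $0$. So $h$ is first negative and then nonnegative, and $\Theta_2$ is first nondecreasing and then nonincreasing. Concavity also gives $2G(\mu)\ge(\mu-v^*)g(\mu)$, that is, $\sigma g(\mu)\le1$. Hence $\Theta_2(\mu)\ge0$, and so $\Theta_2\ge0$ on $[v^*,\mu]$.

Finally, $\Theta_1/g$ tends to $0$ at $v^*$ and has derivative $\Theta_2/g^2\ge0$. It therefore has the sign of $g$, which gives $\Theta_1\ge0$. ∎

Let $P(I,\mu)$ be the height of the peak that follows a peak of height $\mu$. Suppose that $c>0$ and that this orbit is periodic, with period $T$. Keeping the initial point $(v,p)=(\mu,0)$ fixed gives $\zeta=(0,1)$, and hence $W=0$, initially. Also $U(\mu,0)=0$. Thus (2.5) and (3.1) yield
$$
\partial_IP(I,\mu)=\frac{c}{g(\mu)}\int_{-T}^0Ep\,dt=\frac{c}{g(\mu)}\int_{-T}^0E\Theta\,dt>0. \tag{3.2}
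$$

*Proof of Theorem 3.1.* Call a pair $(I,\mu)$ *quiet* if $I<I_M$, $v^*(I)<\mu<v_r(I)$, and no periodic orbit at current $I$ lies in $\{v\le\mu\}$.

**Step 1: Dynamics below a quiet level.** We establish two facts.

(a) If $(I,\mu)$ is quiet, then after a peak of height $\mu'\le\mu$ the voltage stays strictly below $\mu'$. Moreover, every forward orbit in $\{v\le\mu\}$ converges to $z^*(I)$.

(b) If $I<I_M$ and a solution with a peak of height $\mu$ converges to $z^*(I)$, then $(I,\mu)$ is quiet.

For (a), suppose that the solution returns to $v=\mu'$. If $p=0$ at its first return, it is periodic, which is excluded. If $p>0$, the arc and a segment of $\{v=\mu'\}$ bound a compact, negatively invariant region in $\{v\le\mu'\}$. The backward orbit of the peak stays in this region and cannot accumulate at the sink. The Poincaré–Bendixson theorem then gives a periodic orbit there, which is again excluded.

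A forward orbit in $\{v\le\mu\}$ with finitely many peaks is eventually monotone, so it converges to $z^*(I)$. One with infinitely many peaks spirals inward, and it converges by the Poincaré–Bendixson theorem.

For (b), a periodic orbit in $\{v\le\mu\}$ would enclose $z^*(I)$. The peak would lie on or outside it, which prevents convergence.

**Step 2: If $(s,\mu)$ is quiet, so is $(I,\mu)$ for every $I<s$.** This is trivial for $c=0$, so let $c>0$. The interval $(v^*,v_r)$ grows as $I$ decreases.

Suppose that at some $I_1<s$ there is a periodic orbit with peak $\mu_1\le\mu$. By (2.3), $\gamma>0$ and $\mu_1>v_H>v^*(s)$. Thus $(\mu_1,0)$ is a peak point for every $I\in[I_1,s]$. Let $O$ be the set of those $I$ for which the solution from this point satisfies $v(t)<\mu_1$ for all $t>0$. Then $s\in O$ and $I_1\notin O$.

The set $O$ is open in $[I_1,s]$. Indeed, for $I\in O$ the solution may have a second, lower peak, which persists and traps the orbit. Otherwise it converges to $z^*(I)$, and (P) applies.

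Let $I_2<s$ be the largest point of $[I_1,s]\setminus O$. At $I_2$ the solution satisfies $v\le\mu_1$ by continuity, and it returns to $\mu_1$. It is therefore periodic. By (3.2), $P(I,\mu_1)>\mu_1$ for $I$ slightly above $I_2$, contradicting $I\in O$.

**Step 3: Step responses.** A step response begins with an upstroke on which $\theta$ starts at $0$. Let $m(s)$ be the supremum of $v$ on this upstroke, and write the upstroke as a graph $w_s(v)$.

Let $0<s'<s$ and $\delta=s-s'$. The difference $D=w_{s'}-w_s$ satisfies
$$
p_{s'}D'=(\theta_s-c)D+\theta_s\delta,\qquad D(v_0)=0 .
$$
Hence $D\ge0$, so $p_{s'}\le p_s-\delta$ and $m(s')\le m(s)$.

Suppose that the step $s$ settles. We claim that
$$
M(s)=m(s),\qquad (I,M(s))\text{ is quiet for every }I<s. \tag{3.3}
$$
If the first upstroke ends at a peak, this follows from Steps 1 and 2. Otherwise $v$ increases to $v^*(s)$. Then $c>0$ and $M(s)=v^*(s)<v_H$, and the claim follows from (2.3).

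For $0<s'<s$, the first upstroke stays below $M(s)$. By (3.3) and Step 1(a), the step $s'$ settles. By (P), the settling heights form an open set that contains all small $s>0$, and $M$ is continuous on it. This proves (i).

**Step 4: The upstroke is the most sensitive part of an oscillation.** Let $I<I_M$, and consider a peak of height $\mu$ at time $0$. The upstroke ending there cannot issue from the sink, so it covers $[v^*,\mu)$. Let $\Lambda(I,\mu)$ be the supremum of $S$ over this upstroke. We show that
$$
|S(t)|\le\Lambda(I,\mu) \tag{3.4}
$$
in three situations:

1. $t$ belongs to the closure of the upstroke;
2. $t$ belongs to the preceding downstroke, and $v(t)\le\min(v_H,\mu)$;
3. $t$ belongs to the following downstroke, and $v(t)\ge v_H$.

In the first situation, (2.6) gives $0\le Ep\le g(\mu)S\le g(\mu)\Lambda$.

In the other two, put $v=v(t)$. Let $p_\pm(u)$ and $E_\pm(u)$ be the values of $|p|$ and $E$ at voltage $u$ on the upstroke $(+)$ and on the downstroke $(-)$. By (2.5),
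$$
(E_\pm p_\pm)'=-E_\pm g/p_\pm .
$$

In the second situation, let $n<v^*$ be the voltage at the trough, and let $n<u\le v$. Between the two passages through $u$ we have $\phi\le0$, so $H$ decreases and $E$ increases. Thus $p_+\le p_-$ and $E_-\le E_+$. By (2.6),
$$
g(\mu)S(t)=-(E_-p_-)(v)+c\Big(\int_n^\mu E_+\,du-\int_n^vE_-\,du\Big).
$$
This is at most the value of $g(\mu)S$ at the trough, and at least $-(E_-p_-)(v)$. With $u_0=\min(v,v^*)$,
$$
(E_-p_-)(v)\le\int_n^{u_0}\frac{E_-|g|}{p_-}\,du\le\int_n^{u_0}\frac{E_+|g|}{p_+}\,du=(E_+p_+)(u_0)\le g(\mu)\Lambda .
$$

In the third situation, $\phi\ge0$ between the two passages, which now occur in the opposite order. Again $p_+\le p_-$ and $E_-\le E_+$. Integrating from the peak gives $E_-p_-\le E_+p_+$. Therefore
$$
g(\mu)|S(t)|\le(E_-p_-)(v)+c\int_v^\mu E_-\,du\le(E_+p_+)(v)+c\int_v^\mu E_+\,du\le g(\mu)\Lambda .
$$

**Step 5: The step response has the most sensitive upstroke.** We show that for each $s\in(0,I_*)$ there is $L\in(0,\infty)$ such that
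$$
M(s+e)\ge M(s)+Le+o(e)\quad(e\downarrow0),\qquad \Lambda(I,M(s))\le L\quad(I<s). \tag{3.5}
$$

Put $\mu=M(s)$, and consider the upstroke at current $I<s$ that peaks at $\mu$ at time $0$. Since $S$ increases with time while $\theta<0$, it suffices to bound $S(t_0)$ when $\theta(t_0)\ge0$. Set
$$
\rho(t)=\frac{1}{E(t)p(t)}\int_{t_0}^tE\dot w\,d\tau .
$$
Then
$$
\dot\rho=\theta+(\theta-c)\rho,\qquad \rho(t_0)=0,\qquad \rho/\theta\to S(t_0)\quad(t\uparrow0).
$$
We will construct a locally Lipschitz function $R\ge0$ on $[0,\infty)$, with $R(\theta)/\theta\to L$ at infinity, such that
$$
\frac d{dt}R(\theta)\ge\theta+(\theta-c)R(\theta)\quad\text{for almost every }t\in[t_0,0). \tag{3.6}
$$
Comparison then gives $\rho\le R(\theta)$, and hence $S(t_0)\le L$.

*Case 1: the step response has a peak.* Use bars for quantities on its first upstroke, with $\bar\rho=0$ at the onset of the step. Let $L>0$ be the value of $\bar S$ at the onset. The first inequality in (3.5) follows from (2.6).

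Differentiating (2.7) and using $F''\ge0$ gives $\ddot{\bar\theta}\le(2\bar\theta-f-c)\dot{\bar\theta}$. If $\dot{\bar\theta}$ were ever nonpositive, it would remain so, contradicting $\bar\theta\to\infty$. So $\bar\theta$ increases from $0$ to $\infty$ with positive derivative.

Express the voltage and $\bar\rho$ as functions $\bar v(\theta)$ and $R(\theta)$ of this slope. Then $R\ge0$, $R(\theta)/\theta\to L$, and
$$
R'(\theta)\,\kappa(\theta,\bar v(\theta))=\theta+(\theta-c)R(\theta).
$$
Also $R'\ge0$, because $\ddot{\bar\rho}=(1+\bar\rho)\dot{\bar\theta}+(\bar\theta-c)\dot{\bar\rho}$ and $\dot{\bar\rho}=0$ initially.

For $\theta\ge0$, the function $\kappa$ is nonincreasing in $v$. So (3.6) follows once we show that $v(t)\le\bar v(\theta(t))$. This is clear when $v(t)\le v_0$. It remains to prove that $\theta\ge\bar\theta$ at equal voltages.

Let $\delta=s-I$, $q=p-\bar p$ and $r=\bar\theta-c$, with $q$ and $r$ regarded as functions of $v$. By (2.4),
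$$
q'=\bar\theta-\theta=\frac{rq-c\delta}{p},\qquad q(\mu^-)=0 .
$$
If $q$ were negative somewhere, it would stay negative. It would then decrease near $\mu$, where $r>0$, contradicting $q(\mu^-)=0$. So $q\ge0$.

Now $\chi=c\delta-rq$ satisfies $\chi'=-r'q+r\chi/p\le r\chi/p$. If $\chi$ were negative somewhere, it would stay negative. Then $q'>0$ up to $\mu$, which is incompatible with $q\ge0=q(\mu^-)$. Hence $q'\le0$, that is, $\theta\ge\bar\theta$.

*Case 2: the step response has no peak.* Here $c>0$ and $\mu=v^*(s)$. Put $k=g'(\mu)$ and $L=c/k$. The first inequality in (3.5) follows from $M(s+e)\ge v^*(s+e)$.

Along the step response, $0\le\theta<c$ for all time and $v\to\mu$. By (2.7), $\kappa(\cdot,\mu)$ must vanish at some $\theta_1\in[0,c]$. Its values at the endpoints are $b>0$ and $k>0$, so $0<\theta_1<c$.

The function $\ell(\theta)=(c\theta-b)/k$ satisfies
$$
\ell'\,\kappa(\theta,\mu)=\theta+(\theta-c)\ell(\theta).
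$$
In particular, $\ell(\theta_1)=\theta_1/(c-\theta_1)>0$. Take $R(\theta)=\ell(\max(\theta,\theta_1))$. Where $\theta>\theta_1$, (3.6) holds because $\kappa(\theta,v)\ge\kappa(\theta,\mu)$. Where $\theta\le\theta_1$, its left side vanishes almost everywhere and its right side is nonpositive. This proves (3.5).

**Step 6: A quantity that only changes of current can increase.** Given a state $z$ and a constant current $I$, consider the solution through $z$ at time $0$. If $v(0)>v_H$ and $p(0)<0$, let $t_-$ be the start of the present downstroke. Otherwise let $t_-=0$. Define
$$
V(z,I)=\sup_{t>t_-}v(t)\in(-\infty,\infty].
$$
By continuous dependence, $V$ is lower semicontinuous in $I$. It is also nonincreasing along solutions with constant current. Indeed, if a point of a downstroke has $v>v_H$, then so do all earlier points of that downstroke. The range of times in the supremum can therefore only shrink.

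We claim that if $(I,\mu)$ is quiet and $V(z,I)\le\mu$, then
$$
V(z,I+e)\le\mu+\Lambda(I,\mu)|e|+o(e)\qquad(e\to0). \tag{3.7}
$$

The unperturbed solution converges to $z^*(I)$ by Step 1(a). By (P), there is $T$ such that for small $e$ the perturbed voltage is below $\mu$ on $[T,\infty)$. If $v(0)>v_H$ and $p(0)\le0$, then $t_-$ is the finite time of a peak, since no equilibrium has its voltage in $(v_H,\mu]$. In all other cases $t_-=0$ for small $e$. Thus $t_-(e)$ is continuous at $e=0$.

Take a sequence $e_j\to0$ with $V(z,I+e_j)>\mu$. The supremum is attained at a time $t_j\in[t_-(e_j),T]$. Since $v(0)\le\mu$, this time is a zero of the perturbed $p$. Along a subsequence, $t_j$ tends to a time $t_*$ at which the unperturbed solution has a peak of height $\mu$.

By Step 1(a), there is no earlier peak in $[t_-,t_*)$. If $t_-<0$, then $t_*=t_-$, and $z$ is in the third situation of Step 4. If $t_-=0$, it is in the first or second. Now (2.6) and (3.4) give (3.7).

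**Step 7: Arbitrary inputs.** First let $I$ be piecewise constant, with finitely many jumps in each bounded interval. Choose $\varepsilon>0$ with $\varepsilon+(1+\varepsilon)s<I_*$, and set
$$
B(t)=\varepsilon+(1+\varepsilon)\operatorname{Var}_{(-\infty,t]}(I).
$$
Since $I_h\le0$, we have $I(t)<B(t)$. We show that
$$
V(z(t),I(t))\le M(B(t)). \tag{3.8}
$$
Before time $0$, $V=v^*(I_h)\le v_0\le M(\varepsilon)$. Between jumps, (3.8) is preserved by Step 6.

Consider a jump from $I$ to $I\pm e_1$ at a state $z$, and put $B_e=B+(1+\varepsilon)e$, where $B$ is the value before the jump. The set of $e\in[0,e_1]$ with
$$
V(z,I\pm e)\le M(B_e)
$$
is closed and contains $0$. Let $e_0$ be its largest element, and let $\mu=M(B_{e_0})$. The pair $(I\pm e_0,\mu)$ is quiet by (3.3). If $e_0<e_1$, then (3.7) and (3.5) give, as $e\downarrow0$,
$$
V(z,I\pm(e_0+e))\le\mu+Le+o(e),\qquad M(B_{e_0+e})\ge\mu+(1+\varepsilon)Le+o(e).
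$$
This contradicts the choice of $e_0$. So (3.8) survives the jump. Since $v\le V$, letting $\varepsilon\to0$ gives $v\le M(s)$.

For a general input, replace $I$ by $I(j/N)$ on $[j/N,(j+1)/N)$ for $j\ge0$. These approximations have variation at most $s$ and converge to $I$ in $L^1_{\rm loc}$. By continuous dependence, $v\le M(s)$ on the whole interval of existence, which is therefore $[0,\infty)$. ∎

## 4. Comparison with the Rheobase

A step that does not settle need not fire. Call a solution a *sustained oscillation* if it is global, has infinitely many peaks, and does not converge to an equilibrium. Such oscillations are the only obstruction to $I_*=I_{\rm rh}$.

**Theorem 4.1.** *Assume (A1)–(A3).*

*(i) For all but countably many $s>I_*$, the step response either fires or is a sustained oscillation.*

*(ii) All but countably many steps of height $s>I_*$ fire in each of the following cases:*

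- *(a) $b\le c^2$;*
- *(b) $c=0$, and there is no periodic orbit for $I=0$;*
- *(c) $c>0$, and $F(v)$ is an affine function plus $\alpha v^2$ or $\alpha e^{v/\Delta}$, with $\alpha,\Delta>0$.*

*In these cases,*
$$
\inf\{\operatorname{Var}(I): I\text{ fires}\}=I_*=I_{\rm rh}.
$$

**Remark.** Case (a) is the regime in which the rest state remains stable up to the saddle-node. Case (b) includes the quartic model used to illustrate PIF in [16], as shown in section 5.

To see why oscillations matter, suppose that $c=0$ and that a step of height $s$ returns to $v=0$ with $p=s'$, where $s<s'<I_{\rm rh}$. A second step at that moment can evoke a spike with total variation arbitrarily close to $I_{\rm rh}-(s'-s)$.

For case (c) we need the next lemma. Its method is Coppel's [4], and the quadratic case is classical. We include a proof covering both nonlinearities.

**Lemma 4.2.** *In case (c), every periodic orbit at a constant current satisfies $\oint\phi\,dt>0$, and so is repelling.*

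*Proof.* By (2.3), $\gamma>0$ and the orbit crosses $v_H$. Translate $v$ so that $v^*=0$. Then $g=\gamma v-c\Phi$.

Let $y_H=\Phi(v_H)$. For $y>y_H$, let $v_1(y)<v_H<v_2(y)$ solve $\Phi(v_i)=y$, and put $\eta_i=g(v_i)/\phi(v_i)$. Write $v_{1,2}=a\mp l$. Then
$$
\eta_2-\eta_1=2l'(y)\Big(\gamma\frac{d(al)}{dl}-cy\Big). \tag{4.1}
$$
In the quadratic case, $a=v_H$. In the exponential case,
$$
a=v_H-\Delta\log\frac{\sinh(l/\Delta)}{l/\Delta},
$$
which is decreasing and concave in $l$. In both cases $al$ is concave in $l$. Hence the bracket in (4.1) decreases strictly from $g(v_H)$ to $-\infty$.

Let $y_1$ and $y_2$ be the values of $\Phi$ at the trough and at the peak. For $y_H\le y\le y_i$, let $u_i^\pm(y)$ be $|p|$ at $v_i(y)$ on the upstroke $(+)$ or downstroke $(-)$. Then
$$
(u_i^\pm)'=\pm1-\eta_i/u_i^\pm,\qquad u_1^\pm(y_H)=u_2^\pm(y_H)>0,\qquad u_i^\pm(y_i)=0 .
$$
The $\eta_i$ are integrable at $y_H$. The identity $\oint\phi p^2\,dt=0$ reads
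$$
\sum_\pm\int_{y_H}^{y_1}u_1^\pm\,dy=\sum_\pm\int_{y_H}^{y_2}u_2^\pm\,dy. \tag{4.2}
$$
If $u$ and $\tilde u$ solve such equations, with the same sign and with coefficients $\eta$ and $\tilde\eta$, then
$$
(\tilde u-u)'=\frac{\eta-\tilde\eta}{\tilde u}+\frac{\eta}{u\tilde u}(\tilde u-u). \tag{4.3}
$$

If $g(v_H)\le0$, then $\eta_2<\eta_1$ throughout. By (4.3), $u_2^\pm>u_1^\pm$ and $y_2\ge y_1$, contradicting (4.2). So $g(v_H)>0$, which gives $v_H>0$ and $y_H<0<y_1$.

Let $\hat y$ be the zero of (4.1). On their common domain, the differences $u_2^\pm-u_1^\pm$ are negative up to $\hat y$, and once nonnegative they remain so. If $y_2<y_1$, they would be negative throughout, again contradicting (4.2). Thus $y_2\ge y_1$. We have $\eta_2>0$ on $(y_H,y_2]$, and $\eta_1$ has the sign of $y$, so $\hat y>0$.

Fix a sign, put $\lambda=y_1/y_2$, and let $\tilde u(y)=\lambda u_2(y/\lambda)$ on $(0,y_1]$. Its coefficient is $\tilde\eta(y)=\lambda\eta_2(y/\lambda)$. Since $\Phi$ is convex, the positive function
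$$
\frac{\eta_2(y)}{y}=\frac{\gamma v_2/\Phi(v_2)-c}{\phi(v_2)}
$$
decreases on $(0,y_2]$. Hence $\tilde\eta\le\eta_2$.

By (4.3), if $\eta\ge\max(\tilde\eta,0)$ up to $y_1$, a positive difference $\tilde u-u$ cannot decrease. As $\tilde u(y_1)=0$, this forces $\tilde u\le u$. So $\tilde u\le u_2$ on $(0,y_1)$, and $\tilde u\le u_1$ on $[\hat y,y_1)$. Since $u_2<u_1$ below $\hat y$, we obtain $\tilde u\le u_1$ on all of $(0,y_1)$. Therefore
$$
\int_0^{y_2}\frac{dy}{u_2}=\int_0^{y_1}\frac{dy}{\tilde u}\ge\int_0^{y_1}\frac{dy}{u_1}.
$$
Adding the range $(y_H,0]$, where $u_2<u_1$, gives
$$
\oint\phi\,dt=\sum_\pm\Big(\int_{y_H}^{y_2}\frac{dy}{u_2^\pm}-\int_{y_H}^{y_1}\frac{dy}{u_1^\pm}\Big)>0. \qquad\blacksquare
$$

*Proof of Theorem 4.1.* Let $s>I_*$, and discard the values $I_M$ and $I_{SN}$. The response cannot converge to $z^*(s)$. For $s<I_M$ this follows from Theorem 3.1(i), and for $I_M<s<I_{SN}$ that equilibrium is a source. So a response that neither fires nor is a sustained oscillation must increase to $+\infty$ in infinite time or converge to the saddle.

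**Step 1: Escape in infinite time.** Lemma 2.1 forces $p=o(v)$. If $c>0$, then $g<0$ for large $v$, so $dp/dv\ge\phi\to\infty$, a contradiction.

If $c=0$, there is at most one such orbit. Two of them, $p_1<p_2$, would satisfy
$$
(p_2-p_1)'=\frac{bv}{p_1p_2}(p_2-p_1)\ge\frac2v(p_2-p_1)
$$
for large $v$, so their difference would grow at least quadratically. Step responses start at the points $(0,s)$ of one fixed system, and a single orbit contains only countably many of these points.

**Step 2: Convergence to the saddle.** Here $c>0$. Place the onset of the step at time $0$, and consider the Melnikov integral
$$
J=\int_0^\infty E\dot w\,dt .
$$
It converges because $E\dot z$ decays exponentially. We show that $J>0$.

If $\gamma\le0$, every peak is quiet by (2.3). The response then has no peak, so $\dot w>0$ for $t>0$.

If $\gamma>0$, then $c\phi(v_r)=\gamma-g'(v_r)>0$, so $E\to0$. By (2.5) and Lemma 3.2 with $\sigma=0$,
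$$
J=s+c\int_0^\infty Ep\,dt=c\,(v^*(s)-v_0)+\frac{\gamma s}{k}+c\int_0^\infty E\Theta\,dt>0 .
$$

It follows that the response crosses the stable manifold transversally as $s$ varies. Indeed, at a tangency $\zeta=\partial_sz$ would stay bounded, so $EW\to0$, whereas (2.5) gives $EW\to J$. For each integer $j$, the heights whose response lies on the local stable manifold at time $j$ are therefore isolated. This proves (i).

**Step 3: Sustained oscillations.** In cases (a) and (b), every peak is quiet, so there are no sustained oscillations.

In case (c) we may assume $\gamma>0$. A sustained oscillation stays in $\{v<v_r\}$. It is bounded, because after each peak (2.4) bounds $p$ while $v\ge v_H$, and $H$ decreases while $v\le v_H$. Its limit set cannot contain the hyperbolic sink or source $z^*(s)$. Nor can it contain a homoclinic loop, since a loop at a saddle with positive trace is repelling [14, §3.4].

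By the Poincaré–Bendixson theorem and Lemma 4.2, the response is itself periodic. Thus $P(s,m(s))=m(s)$. At such a height,
$$
\frac d{ds}\big[P(s,m(s))-m(s)\big]=\partial_IP+\big(e^{\oint\phi\,dt}-1\big)m'(s)>0,
$$
by (3.2), Lemma 4.2 and $m'\ge0$. These heights are isolated, and hence countable.

In each of the three cases, steps arbitrarily close to $I_*$ fire. The final equalities follow from Theorem 3.1. ∎

## 5. Post-Inhibitory Facilitation and Slope Detection

We return to the two questions of the introduction, assuming (A1)–(A3). In the cases of Theorem 4.1(ii), $I_*$ can be read as the rheobase throughout.

Consider an inhibitory pulse $-K$ of duration $t_i$, followed by a pause of duration $t_e$ and then by a sustained excitation $I_{exc}>0$. Firing under sustained excitation is the criterion used to locate the lower end of the PIF range in [16, condition (C2)].

**Proposition 5.1.** *(i) If this input fires, then, whatever $t_i$ and $t_e$ are,*
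$$
I_{exc}\ge I_*-2K .
$$

*(ii) For every $\varepsilon>0$ there are a quartic Type III model with $I_*=I_{\rm rh}$ and a firing input of this form with $I_{exc}<I_{\rm rh}-(2-\varepsilon)K$.*

*(iii) A neuron held at equilibrium under the current $-K$ and then released to $0$ fires only if $K\ge I_*$. If $c=0$, it fires exactly when the step of height $K$ does.*

*Proof.* The inputs in (i) and (iii) have variations $2K+I_{exc}$ and $K$, so Theorem 3.1 applies. For $c=0$, both the release and the step start from $(v,p)=(0,K)$.

For (ii), take $F=v^4-\nu v$ with $\nu>0$, and $c=0$. There is no periodic orbit, by a standard argument [12]. The right and left halves of one would be graphs $v^2/2=y_\pm(w)$ over the same interval, vanishing at both ends. They would satisfy
$$
b\,(y_+-y_-)'=4(y_++y_-)(y_+-y_-)-\nu\big(\sqrt{2y_+}+\sqrt{2y_-}\big),
$$
so their difference could not return to zero. Hence $I_*=I_{\rm rh}$ by Theorem 4.1.

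Let $b=1$, and choose $t_i<\pi$ with $2\sin(t_i/2)>2-\varepsilon$. For the linear system $\dot v=-w+I$, $\dot w=v$, the response to the pulse crosses $v=0$ transversally after a positive pause, at $w=-2K\sin(t_i/2)$.

Fix $\nu$ small, and then take $K$ small. After rescaling by $K$, continuous dependence shows that the quartic response crosses $v=0$ at $w=-D$, with $(2-\varepsilon)K<D<I_{\rm rh}$. Excitation applied at that moment gives $(v,p)=(0,I_{exc}+D)$. This is the initial point of the step of height $I_{exc}+D$, so values of $I_{exc}$ arbitrarily close to $I_{\rm rh}-D$ fire. ∎

**Remark.** Part (i) holds equally for any inhibitory waveform that falls monotonically to $-K$ and recovers monotonically. The definition of PIF in [16] requires the pulse to end before the voltage stops falling. Part (i) covers such pulses, but the examples in (ii) use longer ones. Part (iii) is a version, for this model, of the classical rule that anode-break excitation needs at least as much current as cathode-make excitation [15].

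**Proposition 5.2.** *(i) A tent input of amplitude $A$ fires only if $A\ge I_*/2$. It fires during its rising phase only if $A\ge I_*$.*

*(ii) In the cases of Theorem 4.1(ii), the following holds for all but countably many $A>0$. If some nondecreasing input from $0$ to $A$ fires, then the ramp $I(t)=\min(\beta t,A)$ fires for all sufficiently large $\beta$.*

*Proof.* A tent has variation $2A$, and its rising phase has variation $A$. This gives (i).

In (ii), Theorem 3.1 gives $A\ge I_*$. Outside a countable set, the step of height $A$ fires by Theorem 4.1. Fix a positive time before its spike. As $\beta\to\infty$, the state of the ramp response at that time tends to that of the step response, and the two currents agree afterwards. The firing set is open by Lemma 2.1. ∎

In these models, and outside the exceptional amplitudes, the rejection of steep inputs therefore requires a falling phase.

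## 6. Discussion

We have shown that, below $I_*$, a single step depolarizes the neuron at least as much as any input with the same total variation. In the cases of Theorem 4.1(ii), one measured quantity, the rheobase, thus limits facilitation, rebound and slope detection alike.

The closest earlier work is [16], which supplies the model and the two phenomena. Its PIF argument uses an ordering of the spiking regions in the $(v,w)$ plane as the current increases. Such an ordering is not available when the threshold is a closed curve. For $c=0$, changing the current translates the phase portrait, and a bounded basin is not contained in a nontrivial translate of itself. Step 2 of our main proof orders peak voltages instead. The same authors later introduced a dynamic threshold that measures the smallest effective kick along a given forced trajectory [17], whereas our bound is uniform over inputs. The bifurcations and basins at constant current are described in [19, 20].

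Optimal stimuli have mostly been sought under energy costs [7, 18]. Bainier et al. [2] obtained an explicit threshold for arbitrary inputs in a convex excitable motif, in a singular limit that leaves one dynamic variable. Our results need no such limit. In Hill's linear theory of accommodation [8], a variation bound follows at once from superposition, and Theorem 3.1 is its nonlinear counterpart.

Even the statement for monotone inputs does not follow from general principles. Safety under instantaneous parameter shifts prevents rate-induced tipping in one dimension [1], but not in higher dimensions [11]. Our tools are the classical ones of planar dynamics [14]. In particular, the function $U$ of Lemma 3.2 arises from a rescaling in the Conti–Filippov coordinates for Liénard equations, and it serves the purpose of a rotated vector field.

Several questions remain open. We have not determined the least firing variation when $I_*<I_{\rm rh}$, and Theorem 4.1(ii) does not cover the quartic model with $b>c^2>0$. We do not claim that the constants are optimal for tents, or for the short inhibitory pulses of [16]. Finally, the proof relies on planarity, convexity and additive current input. It would be useful to know whether the bound survives for conductance inputs or with a second adaptation variable.
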